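\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathfrak M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathbf r}
\newcommand{\one}{\mathbf 1}

\title{Exact Minimax Risk for High-Dimensional Robust\\ Gaussian Mean Estimation up to the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary inspects $N$ observations from $\mathcal N(\mu,\Sigma)$ and replaces $k=\eps N<N/2$ of them. The minimax squared $\ell_2$ risk of this problem has been known up to universal constants. We determine it exactly in high dimension. If $N\to\infty$ and the effective rank of $\Sigma$ is much larger than $\log\binom N{2k}$, then
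\[
\M\sim\tr\Sigma\times
\begin{cases}
\dfrac1N\cdot\dfrac{1+\sqrt\eps}{1-\sqrt\eps},&\eps\le1/4,\\[2ex]
\dfrac1N+\dfrac1{N-2k},&\eps\ge1/4.
\end{cases}
\]
For small $\eps$ the excess over the clean risk is $2\sqrt\eps\,\tr\Sigma/N$, which is of larger order than the usual contamination term $\eps^2\|\Sigma\|$. At $\eps=1/4$ our least favorable attack changes form. The risk is governed by an extremal problem about overlapping regular simplices, which we solve by load balancing on a conflict graph. The solution gives a polynomial-time estimator when the effective rank is much larger than $N^2\log N$. We also prove an adversarial version of Pinsker's theorem for Euclidean balls and Sobolev ellipsoids, which is exact for $\eps\le1/4$ and in the limit $\eps\uparrow1/2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Robust statistics began with an exact answer. Huber \cite{huber} found the least favorable contamination of a univariate Gaussian together with the estimator that is optimal against it. The high-dimensional theory has mostly settled for rates. For Gaussian data under adversarial corruption, Peng and Neykov \cite{pn} obtained the rate for every $\eps<1/2$. Its dimension-dependent part is that of a clean problem with $N-2k$ observations, and they call $N-2k$ the effective sample size.

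When the dimension is large, however, a rate cannot measure what corruption costs. For any fixed $\eps<1/2$ and dimension $n\gg N$, the rate is $\sigma^2n/N$, exactly as if no observation had been touched. It does not say how much of the data is lost, which attacks are the dangerous ones, or which of many rate-optimal estimators should be used. This paper answers these questions by computing the minimax risk itself.

\subsection{Problem Setup}

\begin{definition}[Gaussian Model under Adversarial Corruption]
The clean observations $\tilde X_1,\dots,\tilde X_N$ are independent with law $\mathcal N(\mu,\Sigma)$, where $\mu\in K\subseteq\R^n$. An adversary $\mathcal C$, which may be randomized and knows $\mu$, the clean sample and the estimator, returns $X_1,\dots,X_N$ with $X_i\ne\tilde X_i$ for at most $k$ indices.
\end{definition}

We assume throughout that $1\le k<N/2$ and that $K,\Sigma,N,k$ are known. The minimax risk is
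\[
\M:=\inf_{\hat\mu}\sup_{\mu\in K}\sup_{\mathcal C}\E\|\hat\mu(X_{1:N})-\mu\|^2 .
\]

\subsection{Notation}

We write
\[
\eps:=k/N,\qquad h:=N-k,\qquad m:=N-2k,\qquad \er:=\tr\Sigma/\|\Sigma\|.
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, so $\er=n$ for isotropic noise. The average of $x_i$ over $i\in T$ is $\bar x_T$, and $\delta_{ij}$ is the Kronecker symbol. For sequences, $a\sim b$ means $a/b\to1$. If $\Gamma$ is a graph on $[N]$, then $\Gamma(U)$ is the set of vertices with a neighbor in $U$, and $U$ is \emph{independent} if it spans no edge. For $l\ge0$ and $p>0$ put
\[
F(l,p):=\frac{\sqrt{p+l}+\sqrt l}{\sqrt{p+l}-\sqrt l}=1+\frac{2l+2\sqrt{l(p+l)}}{p}.
\]

In high dimension the normalized clean errors are nearly orthonormal. The next definition describes the means that are compatible with this fact.

\begin{definition}[Fit]
Let $x_1,\dots,x_N$ lie in a Euclidean space and let $\delta\ge0$. A pair $(S,\theta)$ with $S\subset[N]$ and $|S|=h$ is a \emph{$\delta$-fit} if
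\[
\Big|\,\big\|\textstyle\sum_{i\in S}a_i(x_i-\theta)\big\|^2-\|a\|^2\Big|\le\delta\|a\|^2\qquad\text{for all }a\in\R^S.
\]
It is an \emph{exact fit} if $\delta=0$, that is, if the vectors $x_i-\theta$, $i\in S$, are orthonormal.
\end{definition}

\subsection{Related Work}

Chen, Gao and Ren \cite{cgr} established the rate $n/N+\eps^2$ under Huber contamination. Prasadan and Neykov \cite{prn} treated adversarial corruption under star-shaped constraints, and Minasyan and Zhivotovskiy \cite{mz} treated general covariances, both away from the breakdown point. The closest results are those of Peng and Neykov \cite{pn} for isotropic noise and their anisotropic extension by Hammami \cite{ham}. For $K=\R^n$ they give
\begin{equation}\label{eq:rate}
\M\asymp\frac{\tr\Sigma}{N-2k}+\|\Sigma\|\,\eps^2\log\frac e{1-2\eps}.
\end{equation}
Our lower bound develops the posterior symmetrization of \cite{pn}, which by itself yields $\tr\Sigma/(2m)$. Efficient algorithms near the breakdown point are studied in \cite{css}.

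Gupta, Hopkins and Price \cite{ghp} study sharp constants for distributions with bounded covariance. There, as here, a central issue is the gap between the diameter and the radius of the set of plausible means. The regime $n\gg N$ is typical of Byzantine-robust distributed learning \cite{krum}, where aggregation rules are compared through a worst-case coefficient of optimal order $k/(N-2k)$ \cite{allouah}. A displacement of order $\sqrt{\eps n/N}$ also appears in work on robust approximation of the empirical and posterior means \cite{cdmm}. We know of no earlier determination of the exact risk in the model above.

We borrow several tools. The view of high-dimensional data as a regular simplex is from \cite{hmn}. Our estimator uses critical independent sets \cite{nt,zhang} and balanced loads \cite{hajek}. The analysis uses core sets for enclosing balls \cite{bc} and resilience \cite{scv}. Under constraints we use the Gaussian priors and blockwise estimation of Pinsker's theory \cite{pinsker,tsy}.

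\subsection{Contributions and Organization}

Our main contribution is the asymptotically exact minimax risk for all $k<N/2$. It rests on the following geometric question. Given $N$ points, how large can the smallest ball containing all their exact fits be? We show that every point configuration can be turned into an attack on Gaussian data, in any dimension. We then construct extremal configurations and prove a matching bound for all configurations. The latter is the main step, and it is constructive.

Section~\ref{sec:main} states the results and outlines both bounds. Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:geom} solves the geometric problem, Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:upper} proves the upper bound. Appendix~\ref{app:con} treats constraints.

\section{Main Results}\label{sec:main}

Define
\[
V=V(N,k):=
\begin{cases}
\dfrac1N\cdot\dfrac{1+\sqrt\eps}{1-\sqrt\eps},&k\le N/4,\\[2ex]
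\dfrac1N+\dfrac1{N-2k},&k\ge N/4.
\end{cases}
\]
One checks directly that $1/m\le V\le2/m$.

\begin{theorem}[Exact Minimax Risk]\label{thm:main}
Let $K=\R^n$. Consider any sequence of problems in which
\begin{equation}\label{eq:regime}
\er\Big/\log\binom N{2k}\longrightarrow\infty,
\end{equation}
and in which either $N\to\infty$ or $k\le N/4$ throughout. Then
\[
\M-\frac{\tr\Sigma}N\ \sim\ \Big(V-\frac1N\Big)\tr\Sigma .
\]
In particular, $\M\sim V\tr\Sigma$.
\end{theorem}

The theorem identifies the excess over the clean risk $\tr\Sigma/N$, so it remains informative when $\eps\to0$. It also allows $\eps\to1/2$ at any speed. When $\eps$ is bounded away from zero, \eqref{eq:regime} says precisely that the first term of \eqref{eq:rate} dominates the second. The two branches of $NV$ agree to first order at $\eps=1/4$, where the second derivative jumps from $16$ to $64$.

For the constrained problem, fix $N$ and $k$ and let the noise coordinates be independent $\mathcal N(0,\sigma^2)$. We consider two settings, and in each we define a functional $\mathcal R[w]$ of a function $w:[0,\infty)\to[0,\infty)$.
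\begin{itemize}
\item \emph{Euclidean ball.} Here $K=\{\mu\in\R^n:\|\mu\|^2\le\tau\sigma^2n\}$ with $\tau>0$ fixed and $n\to\infty$. We put $\mathcal R[w]:=\sigma^2n\,w(\tau)$.
\item \emph{Sobolev ellipsoid.} Here each observation is an infinite sequence, $K=\{\mu:\sum_ii^{2\alpha}\mu_i^2\le Q\}$ with $\alpha,Q>0$ fixed, and $\sigma\to0$. We put
\[
\mathcal R[w]:=\sigma^{\frac{4\alpha}{2\alpha+1}}\sup\Big\{\int_0^\infty w(\tau(u))\,du:\ \tau(\cdot)\ge0,\ \int_0^\infty u^{2\alpha}\tau(u)\,du\le Q\Big\}.
\]
\end{itemize}
With $v_m(\tau):=\tau/(1+m\tau)$, the quantity $\mathcal R[v_m]$ is Pinsker's asymptotic risk for $m$ clean observations. Its adversarial counterpart uses
\[
v(\tau):=
\begin{cases}
\tau,&\tau\le\tau_0:=\dfrac k{N(N-k)},\\[2ex]
\dfrac{1-\eps}{\big(\sqrt{N+1/\tau}-\sqrt k\big)^2},&\tau\ge\tau_0 .
\end{cases}
\]

\begin{theorem}[Adversarial Pinsker Theorem]\label{thm:pinsker}
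In both settings the following hold.
\begin{itemize}
\item[(i)] If $k\le N/4$, then $\M\sim\mathcal R[v]$.
\item[(ii)] For every $k<N/2$, we have $1-o(1)\le\M/\mathcal R[v_m]\le1+\sqrt{1-2\eps}+o(1)$.
\end{itemize}
\end{theorem}

\subsection{Examples}

\paragraph{Light Contamination} Let $\Sigma=\sigma^2I_n$, $\eps\to0$ and $n\gg k\log(N/k)$. This allows $n\ll N$. Theorem~\ref{thm:main} gives
\[
\M=\frac{\sigma^2n}N\big(1+(2+o(1))\sqrt\eps\big).
\]
Read literally, \eqref{eq:rate} would suggest an excess of order $\eps\sigma^2n/N+\eps^2\sigma^2$. The true excess is larger by a factor of order $\eps^{-1/2}$.

\paragraph{Fixed Contamination} When $\er\gg N\to\infty$, corrupting one percent of the data multiplies the risk by $11/9$. Corrupting a ninth, a quarter or a third of the data multiplies it by $2$, $3$ or $4$.

\paragraph{Near the Breakdown Point} As $\eps\uparrow1/2$, the risks in both theorems approach those of $N-2k$ clean observations with constant one. The effective sample size of \cite{pn} is therefore exact in this limit. For $K=\R^n$ and fixed $\eps\in(0,1/2)$, the exact effective sample size $1/V$ is strictly smaller.

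\paragraph{Weak Signals} Let $k\le N/4$. On a ball with $\tau\le\tau_0$, the estimator $\hat\mu=0$ is asymptotically minimax, so the data are of no use. Clean data have no such threshold, since $v_m(\tau)<\tau$. Hence under constraints no clean sample size reproduces the risk for all radii.

\subsection{Lower Bound}

Posterior symmetrization confuses the true mean with one independent posterior draw. We confuse it with a whole family of means, placed as far apart as the data permit.

\begin{lemma}[From Configurations to Attacks]\label{lem:attack}
Suppose that some points $x_1,\dots,x_N$ in a Euclidean space of any dimension have exact fits $(S_1,\theta_1),\dots,(S_q,\theta_q)$. Let $\bar\theta$ be the average of the $\theta_a$. Then for $K=\R^n$ and every $n$ and $\Sigma$,
\[
\M\ge\tr\Sigma\cdot\frac1q\sum_{a=1}^q\|\theta_a-\bar\theta\|^2 .
\]
\end{lemma}

We apply the lemma to two regular simplices with $h+l$ vertices each, which are mirror images across a common face with $m+2l$ vertices.

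\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For $K=\R^n$ and every $n$ and $\Sigma$,
\[
\M\ge\tr\Sigma\cdot\max_{l\in\{0,\dots,k\}}\frac{F(l,h)}{m+2l}.
\]
The maximum is at least $V$ if $k\le N/4$, and at least $(1-h^{-1/2})V$ otherwise.
\end{theorem}

\begin{remark}
The best real value of $l$ is $\min\{k,m^2/(4k)\}$, which explains the transition. For $\eps\le1/4$ we have $l=k$ and the two simplices coincide. The differences $X_i-X_j$ then have exactly their clean joint law, so no translation-invariant diagnostic can detect the attack. For $\eps>1/4$ the adversary does better by creating two opposing groups of about $k-m^2/(4k)$ observations each.
\end{remark}

\subsection{Upper Bound}

The estimator starts from a \emph{conflict graph}, whose edges join observations that cannot both be clean. We call a graph $\Gamma$ on $[N]$ \emph{$\delta$-faithful} to $x_1,\dots,x_N$ if
\[
\Big|\,\big\|\textstyle\sum_ia_ix_i\big\|^2-\|a\|^2\Big|\le\delta\|a\|^2
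\]
whenever $\sum_ia_i=0$ and the support of $a$ is independent. For $\delta=0$ this says that every independent set is a regular simplex of side $\sqrt2$.

\begin{definition}[Balanced Mean]\label{def:alg}
Given $x_1,\dots,x_N$ and $\Gamma$, proceed as follows.
\begin{enumerate}
\item Find an independent set $J$ maximizing $|J|-|\Gamma(J)|$. Put $H:=\Gamma(J)$ and $D:=|J|-|H|$. If $D<m$, return $0$.
\item Let each vertex of $H$ split one unit of mass among its neighbors in $J$, and let $\rho_j$ be the load received by $j\in J$. Choose the splitting that minimizes $\sum_j\rho_j^2$.
\item With $\kappa:=\max\{k,(\sqrt N-\sqrt k)^2\}$ and $y:=\dfrac{h^2-\kappa^2}{2h(D+k-\kappa)}$, return
\begin{equation}\label{eq:weights}
\hat x:=\frac{\sum_{j\in J}\beta_jx_j}{\sum_{j\in J}\beta_j},\qquad\text{where}\quad\beta_j:=\frac{1-\rho_j}{1+y\rho_j}.
\end{equation}
\end{enumerate}
\end{definition}

Step 1 can be solved in polynomial time \cite{nt,zhang}, and Step 2 is a convex quadratic program. The next deterministic statement is the core of the paper.

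\begin{proposition}[Radius of the Set of Fits]\label{prop:geom}
If $\Gamma$ is $\delta$-faithful, then
\[
\|\hat x-\theta\|^2\le(1+8\delta)V
\]
for every $\delta$-fit $(S,\theta)$ such that $S$ is independent in $\Gamma$.
\end{proposition}

The simplest conflict graph is obtained from pairwise distances.

\begin{theorem}[Polynomial-Time Upper Bound]\label{thm:poly}
Let $p\in(0,1)$, $z:=\log(2N^2/p)/\er$ and $\gamma:=2\sqrt z+2z$. Join distinct $i,j$ when
\[
\big|\,\|X_i-X_j\|^2-2\tr\Sigma\,\big|>4\gamma\tr\Sigma ,
\]
and let $\hat\mu$ be the balanced mean of $X_1,\dots,X_N$. For every $\mu$ and every adversary, with probability at least $1-p$,
\[
\|\hat\mu-\mu\|^2\le(1+16N\gamma)\,V\tr\Sigma .
\]
\end{theorem}

This gives the exact constant when $\er\gg N^2\log N$. For fixed $\eps$ we reach \eqref{eq:regime} by taking the center of the smallest ball containing all approximate fits. Its radius is nearly determined by a bounded number of fits, and these define a faithful graph to which Proposition~\ref{prop:geom} applies. The cases $\eps\to0$ and $\eps\to1/2$ have short direct proofs.

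\begin{theorem}[Minimax Upper Bound]\label{thm:upper}
If $K=\R^n$ and \eqref{eq:regime} holds, then
\[
\M\le\frac{\tr\Sigma}N+(1+o(1))\Big(V-\frac1N\Big)\tr\Sigma .
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, because $V-1/N\ge V/2$ when $k>N/4$.

\section{Discussion}\label{sec:disc}

We have found the exact cost of adversarial corruption for a high-dimensional Gaussian mean, together with an attack and an estimator that attain it. Several questions remain. For fixed $\eps$, our lower bound holds in the proportional regime $\er\asymp N$, but we do not determine the risk there. We do not know whether the exact risk can be attained in polynomial time when $N\ll\er\lesssim N^2\log N$. Under constraints and for fixed $\eps\in(1/4,1/2)$, Theorem~\ref{thm:pinsker} leaves a factor $1+\sqrt{1-2\eps}$ undetermined. Finally, our constructions rely on Gaussian priors, so the exact risk over sparse vectors and other star-shaped sets will need further ideas.

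\begin{thebibliography}{99}
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem{bc} M. B\u{a}doiu and K. L. Clarkson. Optimal core-sets for balls. \emph{Computational Geometry}, 2008.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\bibitem{css} H. Chen, D. N. Sridharan and D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. \emph{SODA}, 2025.
\bibitem{cgr} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 2018.
\bibitem{cdmm} S. Chen, J. Ding, M. Majid and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. Preprint, 2026.
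\bibitem{ghp} S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. \emph{COLT}, 2024.
\bibitem{hajek} B. Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Transactions on Information Theory}, 1990.
\bibitem{hmn} P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. \emph{Journal of the Royal Statistical Society B}, 2005.
\bibitem{ham} A. Hammami. Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints. arXiv:2612.01712, 2026.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 1964.
\bibitem{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
\bibitem{mz} A. Minasyan and N. Zhivotovskiy. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. Preprint, 2023.
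\bibitem{nt} G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. \emph{Mathematical Programming}, 1975.
\bibitem{pn} T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 1980.
\bibitem{prn} A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. \emph{Annals of Statistics}, 2026.
\bibitem{scv} J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zhang} C.-Q. Zhang. Finding critical independent sets and critical vertex subsets are polynomial problems. \emph{SIAM Journal on Discrete Mathematics}, 1990.
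\end{thebibliography}

\appendix

\section{The Balanced Mean}\label{app:geom}

\subsection{Useful Properties}

Let $S$ be an independent set of size $h$. Take $J,H,D,\rho$ from Steps 1 and 2 of Definition~\ref{def:alg}, and define $\beta_j$ by \eqref{eq:weights} with an arbitrary $y\ge0$. For $\lambda\in[0,1]$ put
\[
J_\lambda:=\{j\in J:\beta_j>\lambda\},\qquad l_\lambda:=|J_\lambda\setminus S|,\qquad\eta_\lambda:=|S\cap\Gamma(J_\lambda)|.
\]
If $S$ is the clean set, then $l_\lambda$ counts the outliers in $J_\lambda$, and $\eta_\lambda$ counts the clean points in conflict with $J_\lambda$.

\begin{lemma}[Useful Properties]\label{lem:graph}
The following hold.
\begin{itemize}
\item[(i)] $m\le D\le N$, $\ \rho_j\in[0,1]$, $\ l_\lambda\le k$ and $\eta_\lambda\le(N-D)/2\le k$.
\item[(ii)] $\int_0^1(l_\lambda+y\eta_\lambda)\,d\lambda\le(D-m)/2$.
\item[(iii)] $\sum_{j\in J}\big((1+y)\beta_j-y\beta_j^2\big)\ge D$.
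\end{itemize}
\end{lemma}

\begin{proof}
By the minimality in Step 2, a vertex of $H$ sends mass only to its least loaded neighbors in $J$.

(i) Comparing $J$ with $S$ gives $D\ge h-k=m$. Clearly $l_\lambda\le k$, and $\eta_\lambda\le|H|\le(N-D)/2$ since $|J|+|H|\le N$. Suppose that $J':=\{j:\rho_j>1\}$ is nonempty, and let $H'$ be the set of vertices sending mass to $J'$. Then $|H'|>|J'|$, and no vertex of $H'$ has a neighbor in $J\setminus J'$. So $J\setminus J'$ has a larger value in Step 1 than $J$, a contradiction.

(ii) Let $A:=[N]\setminus(J\cup H)$ and $L:=J\setminus S$. The set $J\cup(S\cap A)$ is independent, and its neighborhood lies in $H\cup(A\setminus S)$. The optimality of $J$ therefore gives $|S\cap A|\le|A\setminus S|$. Vertices of $S\cap H$ send all their mass to $L$, so $|S\cap H|\le\sum_{j\in L}\rho_j$. Counting $|S|-|S^c|$ separately on $J$, $H$ and $A$, we get
\[
m\le(|J|-2|L|)+(2|S\cap H|-|H|)\le D-2\sum_{j\in L}(1-\rho_j).
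\]
Since $\beta_j$ is a decreasing function of $\rho_j$, a vertex with a neighbor in $J_\lambda$ sends all its mass to $J_\lambda$. Hence $\eta_\lambda\le\sum_{j\in J_\lambda\setminus S}\rho_j$, and
\[
\int_0^1(l_\lambda+y\eta_\lambda)\,d\lambda\le\sum_{j\in L}\beta_j(1+y\rho_j)=\sum_{j\in L}(1-\rho_j)\le\frac{D-m}2 .
\]

(iii) We have $\rho_j=(1-\beta_j)/(1+y\beta_j)\ge(1-\beta_j)(1-y\beta_j)$. Thus $1-\rho_j\le(1+y)\beta_j-y\beta_j^2$, and $\sum_j(1-\rho_j)=D$.
\end{proof}

The next lemma bounds the error of the unweighted mean of an independent set.

\begin{lemma}[Error of One Simplex]\label{lem:simplex}
Under the assumptions of Proposition~\ref{prop:geom}, let $U\neq\varnothing$ be independent, $l:=|U\setminus S|$ and $\eta:=|S\cap\Gamma(U)|<h$. Then
\[
\|\bar x_U-\theta\|^2\le(1+2\delta)F(l,h-\eta)/|U| .
\]
\end{lemma}

\begin{proof}
Let $T:=S\setminus\Gamma(U)$, $p:=|T|=h-\eta$, $c:=|U|$ and $g:=c-l$. Then $U\cap S\subseteq T$, and $T\cup U$ is independent. Write $\sum_{j\in U}(x_j-\theta)=w_1+w_2+w_3$, where
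\[
w_1:=c(\bar x_T-\theta),\qquad w_2:=\sum_{j\in U\setminus S}(x_j-\bar x_T),\qquad w_3:=\sum_{j\in U\cap S}(x_j-\bar x_T).
\]
As combinations of the $x_i-\theta$, these have coefficient vectors of squared norms
\[
a_1^2=c^2/p,\qquad a_2^2=l(p+l)/p,\qquad a_3^2=g(p-g)/p .
\]
The third coefficient vector is orthogonal to the other two. The first and third are supported on $S$. The second and third sum to zero and are supported on $T\cup U$. The two hypotheses therefore give $\|w_i\|^2\le(1+\delta)a_i^2$ for all $i$, and $|\langle w_i,w_3\rangle|\le\delta a_ia_3$ for $i=1,2$. With the triangle inequality for $w_1+w_2$, this yields
\[
\|w_1+w_2+w_3\|^2\le(1+2\delta)\big((a_1+a_2)^2+a_3^2\big).
\]
Since $c^2+l^2-g^2=2cl$, the last factor equals $c\big(p+2l+2\sqrt{l(p+l)}\big)/p=cF(l,p)$.
\end{proof}

The function $F(l,h-\eta)$ is not jointly concave. The following bound nevertheless lets us integrate it with the help of Lemma~\ref{lem:graph}(ii).

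\begin{lemma}[Linearization]\label{lem:linear}
For real numbers $0\le l\le\kappa<p$ and $0\le\eta<(p+\kappa)/2$,
\[
F(l,p-\eta)\le\frac{2p}{p^2-\kappa^2}\,(p-\kappa+2l)+\frac{2\eta}{p+\kappa-2\eta}.
\]
\end{lemma}

\begin{proof}
Both sides are scale invariant, so assume $p+\kappa=1$. Put $b:=p-\kappa$, $e:=1-2\eta\in(0,1]$ and $s:=\sqrt{l/(p-\eta+l)}$. Then
\[
F(l,p-\eta)=\frac{1+s}{1-s},\qquad\frac{2p}{p^2-\kappa^2}=\frac{1+b}b,\qquad b+2l=\frac{b+es^2}{1-s^2}.
\]
The condition $l\le\kappa$ means $b+2l\le1$, that is, $(1+e)s^2\le1-b$. The right side of the claim minus the left side, multiplied by $1-s^2$, equals
\begin{multline}\label{eq:sos}
\frac{(1+b)(b+es^2)}b+\frac{(1-s^2)(1-e)}e-(1+s)^2\\
=\frac{(b-es)^2}{be}+\frac{1-e}e\big(1-b-(1+e)s^2\big),
\end{multline}
which is nonnegative.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:geom}}

Put $\Delta:=\kappa-k\ge0$ and $W:=2h/(h^2-\kappa^2)$, so that $1/y=W(D-\Delta)$. Since $D-\Delta\ge h-\kappa>0$, we have $0<y\le1$. Let $F_\lambda:=F(l_\lambda,h-\eta_\lambda)$, which equals $1$ when $J_\lambda$ is empty. By Lemma~\ref{lem:graph}(i), $h+\kappa-2\eta_\lambda\ge D+\Delta\ge D-\Delta$. Lemma~\ref{lem:linear} thus gives $F_\lambda\le W\big(m-\Delta+2(l_\lambda+y\eta_\lambda)\big)$, and Lemma~\ref{lem:graph}(ii) yields
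\begin{equation}\label{eq:int}
\int_0^1F_\lambda\,d\lambda\le W(D-\Delta)=\frac1y .
\end{equation}

Let $B:=\sum_j\beta_j$ and $\beta_*:=\max_j\beta_j$. Lemma~\ref{lem:graph}(iii) gives $B\ge D/2>0$. Under the probability measure $\pi(d\lambda):=|J_\lambda|\,d\lambda/B$, the mean of $\bar x_{J_\lambda}$ is $\hat x$. Therefore
\[
\|\hat x-\theta\|^2=\int\|\bar x_{J_\lambda}-\theta\|^2d\pi-\int\|\bar x_{J_\lambda}-\hat x\|^2d\pi .
\]
By Lemma~\ref{lem:simplex} and \eqref{eq:int}, the first integral is at most $(1+2\delta)(1/y-1+\beta_*)/B$. By faithfulness, the second is at least
\[
(1-\delta)\int\Big\|\frac{\one_{J_\lambda}}{|J_\lambda|}-\frac\beta B\Big\|^2d\pi=(1-\delta)\Big(\frac{\beta_*}B-\frac{\|\beta\|^2}{B^2}\Big).
\]
Subtracting and using Lemma~\ref{lem:graph}(iii), we obtain
\[
\|\hat x-\theta\|^2\le(1+2\delta)\frac{(1-y)B+y\|\beta\|^2}{yB^2}+\frac{3\delta}B
\le(1+2\delta)\frac{2B-D}{yB^2}+\frac{6\delta}D\le\frac{1+8\delta}{yD}.
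\]
The last step uses $D(2B-D)\le B^2$ and $y\le1$. Finally, $1/(yD)=W(1-\Delta/D)\le W(1-\Delta/N)$. If $k\ge N/4$, then $\Delta=0$ and $W=1/N+1/m$. If $k\le N/4$, then
\[
1-\frac\Delta N=2\sqrt\eps,\qquad W=\frac{1+\sqrt\eps}{2N\sqrt\eps\,(1-\sqrt\eps)} .
\]
In both cases $W(1-\Delta/N)=V$. \qed

\section{Proof of Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Let the configuration lie in $\R^d$, and let $G$ be an $n\times d$ matrix with independent $\mathcal N(0,\Sigma)$ columns. It maps any orthonormal basis to independent $\mathcal N(0,\Sigma)$ vectors.

For $a\in[q]$ define an adversary as follows. It sets $G(x_i-\theta_a):=\tilde X_i-\mu$ for $i\in S_a$. It completes the vectors $x_i-\theta_a$, $i\in S_a$, to an orthonormal basis and draws the remaining values of $G$ independently. It then returns
\[
X_i:=\mu+G(x_i-\theta_a),\qquad i\in[N].
\]
Only the $k$ indices outside $S_a$ are changed, and the law of $G$ depends on neither $a$ nor $\mu$.

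Fix an estimator and average its risk over $a$ and over $\mu$ uniform in the ball of radius $R$. Let $0<R_0<R$ and let $\mathcal E$ be the event $\max_a\|G\theta_a\|\le R_0$. For fixed $G\in\mathcal E$, substitute $\mu=\nu+G\theta_a$ and keep only the region $\|\nu\|\le R-R_0$. The data are now $X_i=\nu+Gx_i$, which do not depend on $a$. Whatever value $\hat\mu$ takes,
\[
\frac1q\sum_a\|\hat\mu-\nu-G\theta_a\|^2\ge\frac1q\sum_a\|G(\theta_a-\bar\theta)\|^2 .
\]
Hence $\M\ge(1-R_0/R)^n\,\E\big[\one_{\mathcal E}\,q^{-1}\sum_a\|G(\theta_a-\bar\theta)\|^2\big]$. Let $R\to\infty$ and then $R_0\to\infty$, and use $\E\|Gu\|^2=\|u\|^2\tr\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $l\in\{0,\dots,k\}$ and put $c:=m+2l$, $u:=h+l$ and $s:=\sqrt{l/u}$. Let $x_1,\dots,x_u$ be the standard basis of $\R^u$. For each $L\subset[c]$ with $|L|=l$, define $S_L:=[u]\setminus L$ and
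\[
\theta_L:=\frac{\one_{S_L}}{u(1-s)}-\frac{\one_L}{us}.
\]
If $l=0$, take $\theta_L:=0$ instead. For $i\in S_L$ we have $\|\theta_L\|^2=2\langle\theta_L,x_i\rangle$, so $(S_L,\theta_L)$ is an exact fit. Moreover,
\[
\|\theta_L-\bar x_{[c]}\|^2=\frac1c\Big(1+\frac{2s}{1-s}\Big)=\frac{F(l,h)}c .
\]

Let $\mathsf R$ be the reflection that fixes the affine hull of $x_1,\dots,x_c$ and negates all directions orthogonal to it. Since $u-c=N-u$, we can take $\mathsf Rx_{c+1},\dots,\mathsf Rx_u$ as the remaining points $x_{u+1},\dots,x_N$. Then every $\mathsf R\theta_L$ is also an exact fit, at the same distance from $\bar x_{[c]}$. The average of all the $\theta_L$ and $\mathsf R\theta_L$ lies in the affine hull of $x_1,\dots,x_c$ and is invariant under permutations of $[c]$. It therefore equals $\bar x_{[c]}$, and Lemma~\ref{lem:attack} gives the first claim.

If $k\le N/4$, the choice $l=k$ gives $V$. Otherwise let $b:=m/N<1/2$, $l_0:=m^2/(4k)<k$ and $l:=\lfloor l_0\rfloor$. As $l_0/(h+l_0)=b^2$, we have $0\le b^2-s^2\le1/h$. Identity \eqref{eq:sos} with $p=h$, $\kappa=k$ and $\eta=0$ gives
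\[
1-\frac{F(l,h)}{Vc}=\frac{(b-s)^2}{b(1-s^2)Vc}\le b-s\le h^{-1/2},
\]
where we used $(1-s^2)Vc\ge(1-b^2)(1+b)\ge1$.
\end{proof}

\section{Minimax Upper Bound for the Unconstrained Case}\label{app:upper}

Rescale so that $\tr\Sigma=1$, and write $\xi_i:=\tilde X_i-\mu$. Let $S$ be a set of $h$ uncorrupted indices, which may depend on the data. By \cite[Lemma 1]{lm} and $\tr\Sigma^2\le1/\er$, a vector $Z$ with law $\mathcal N(0,\Sigma)$ satisfies
\begin{equation}\label{eq:lm}
\mathbb P\Big(\big|\|Z\|^2-1\big|>2\sqrt{x/\er}+2x/\er\Big)\le2e^{-x},\qquad x>0 .
\end{equation}
By a union bound and integration, any $q$ such vectors, however dependent, satisfy
\begin{equation}\label{eq:max}
\big(\E\max_{a\le q}\|Z_a\|^4\big)^{1/4}\le1+O\big(\sqrt{\log(eq)/\er}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply \eqref{eq:lm} to the $N^2$ vectors $\xi_i$ and $(\xi_i\pm\xi_j)/\sqrt2$, $i<j$. With probability at least $1-p$ we get $|\langle\xi_i,\xi_j\rangle-\delta_{ij}|\le\gamma$ for all $i,j$. Then $S$ is independent and $(S,\mu)$ is an $N\gamma$-fit. If $\sum_ia_i=0$, then
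\[
\big\|\textstyle\sum_ia_iX_i\big\|^2=-\frac12\sum_{i\ne j}a_ia_j\|X_i-X_j\|^2 .
\]
For $a$ supported on an independent set, this differs from $\|a\|^2$ by at most $2\gamma\|a\|_1^2\le2N\gamma\|a\|^2$. Proposition~\ref{prop:geom} applies with $\delta=2N\gamma$.
\end{proof}

\subsection{Approximate Fits}

The \emph{center} and \emph{radius} of a compact set are those of its smallest enclosing ball.

\begin{lemma}\label{lem:core}
For any $x_1,\dots,x_N$, let $\Theta$ be the set of all $\theta$ that occur in a $\delta$-fit. If $\Theta$ is nonempty, its radius $R$ satisfies, for every integer $q\ge2$,
\[
(1-1/q)R^2\le\big(1+40\cdot2^q\sqrt{qN/m}\;\delta\big)V .
\]
\end{lemma}

\begin{proof}
The center of $\Theta$ is a convex combination of points of $\Theta$ at distance $R$ from it. Hence $\Theta$ supports a distribution of variance $R^2$. The empirical variance of $q$ independent draws has mean $(1-1/q)R^2$. So there are $\delta$-fits $(S_a,\theta_a)$, $a\in[q]$, such that every ball containing all $\theta_a$ has squared radius at least $(1-1/q)R^2$.

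Join distinct $i,j$ if no $S_a$ contains both. Every $S_a$ is independent. By Proposition~\ref{prop:geom}, it suffices to show that this graph is $2^q\delta'$-faithful, where $\delta':=5\delta\sqrt{qN/m}$.

For $\phi\in\R^N$ define the matrix
\[
E[\phi]:=\big(\langle x_i,x_j\rangle-\delta_{ij}+\phi(i)+\phi(j)\big)_{i,j}.
\]
For $w$ summing to zero, $w^\top E[\phi]w=\|\sum_iw_ix_i\|^2-\|w\|^2$ for every $\phi$. Put $\phi_a(i):=\|\theta_a\|^2/2-\langle x_i,\theta_a\rangle$. The definition of a fit says that $E[\phi_a]$ has norm at most $\delta$ on $S_a\times S_a$.

On any set $T$, the matrix $(\psi(i)+\psi(j))_{i,j\in T}$ has norm between $\sqrt{|T|}\,\|\psi_T\|$ and twice this number. Since $|S_a\cap S_b|\ge m$, the restriction of $\phi_a-\phi_b$ to $S_a\cap S_b$ has norm at most $2\delta/\sqrt m$. Let $\phi(i):=\phi_a(i)$ for the first $a$ with $i\in S_a$, and $\phi(i):=0$ if there is none. Then $\phi-\phi_a$ has norm at most $2\delta\sqrt{q/m}$ on $S_a$. Hence the single matrix $E[\phi]$ has norm at most $\delta'$ on every $S_a\times S_a$.

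Now let $w\ne0$ sum to zero and have independent support. Split $w$ into at most $2^q$ pieces $w^{(1)},w^{(2)},\dots$ according to which sets $S_a$ contain the index. Any two pieces, equal or not, are supported in a common $S_a$. Thus
\[
|w^\top E[\phi]w|\le\delta'\Big(\sum_r\|w^{(r)}\|\Big)^2\le2^q\delta'\|w\|^2.\qedhere
\]
\end{proof}

\subsection{Risk Upper Bound Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda:=\log\binom N{2k}$ and $j:=\min\{m,2k\}\le N/2$. Since $\Lambda\ge j\log(N/j)$, we have $j\log(eN/j)\le3\Lambda$. In particular there are at most $e^{3\Lambda}$ subsets of $[N]$ of size at most $j$. By passing to subsequences we may assume that $\eps$ converges.

\paragraph{Case 1: $\eps\to0$.} Among sets $S'$ of size $h$, let $\hat S$ minimize
\[
\Phi(S'):=\max_{L\subset S',\,|L|\le k}\Big\|\sum_{i\in L}(X_i-\bar X_{S'})\Big\|,
\]
and return $\bar X_{\hat S}$. The set $T:=\hat S\cap S$ has $|T|\ge m$ and $|\hat S\setminus T|\le k$. Hence
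\[
\|\bar X_{\hat S}-\mu\|\le\|\bar\xi_T\|+\Phi(\hat S)/m\le\max_{|T'|\ge m}\|\bar\xi_{T'}\|+\Phi(S)/m .
\]
The variable $\Phi(S)$ is at most the largest norm of $e^{6\Lambda}$ centered Gaussian vectors, each with covariance $c\Sigma$ for some $c\le k$. By \eqref{eq:max}, $\E\Phi(S)^2\le(1+o(1))k$.

Let $\bar\xi:=\bar\xi_{[N]}$. The vectors $\bar\xi_{T'}-\bar\xi$ are jointly independent of $\bar\xi$, and have covariances $c\Sigma$ with $c\le2\eps/m$. Expand the square and bound the cross term by the Gaussian maximal inequality, conditionally on $\bar\xi$. This gives
\[
\E\max_{|T'|\ge m}\|\bar\xi_{T'}\|^2\le\frac1N+O\Big(\frac1N\sqrt{\frac{\eps\Lambda}{\er}}\Big)+O\Big(\frac\eps N\Big)=\frac{1+o(\sqrt\eps)}N .
\]
By Minkowski's inequality, the risk is at most $\big(1+(2+o(1))\sqrt\eps\big)/N$, as required.

\medskip
In the other two cases $V-1/N\asymp V$. We first construct $\hat\mu_1$ such that $\|\hat\mu_1-\mu\|^2\le(1+o(1))V$ on an event of probability $1-o(1)$ that depends only on the $\xi_i$.

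\paragraph{Case 2: $\eps\to\eps_0\in(0,1/2)$.} Here $N/m$ is bounded and $\er/N\to\infty$. Apply \eqref{eq:lm} to $\sum_ia_i\xi_i$ for $a$ in a $1/4$-net of the unit sphere with at most $9^N$ points. For some deterministic $\delta\to0$, the Gram matrix of the $\xi_i$ is within $\delta$ of $I_N$ in norm with probability $1-o(1)$. On this event $(S,\mu)$ is a $\delta$-fit. Let $\hat\mu_1$ be the center of the set $\Theta$ in Lemma~\ref{lem:core}. As $q$ is arbitrary, the squared radius of $\Theta$ is at most $(1+o(1))V$.

\paragraph{Case 3: $\eps\to1/2$.} Here $m/N\to0$ and $m\log(eN/m)=o(\er)$. Choose integers $m_1\le N/6$ with $m_1/m\to\infty$ so slowly that $m_1\log(eN/m_1)=o(\er)$. Let $\Theta$ be the set of $\theta$ for which some set $S'$ of size $h$ satisfies
\[
\|\bar X_T-\theta\|\le(1+\delta)/\sqrt{|T|}\qquad\text{for all }T\subset S'\text{ with }|T|\in\{m,m_1\}.
\]
By \eqref{eq:lm}, for some deterministic $\delta\to0$, we have $\mu\in\Theta$ with probability $1-o(1)$.

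Two sets of size $h$ share at least $m$ indices, so $\Theta$ has diameter at most $2(1+\delta)/\sqrt m$. Among three such sets, two share at least $N/6\ge m_1$ indices. So among any three points of $\Theta$, two are within $d_1:=2(1+\delta)/\sqrt{m_1}$ of each other. Fix a pair of points realizing the diameter. Every point of $\Theta$ is then within $d_1$ of one of them. Using their midpoint, the radius of $\Theta$ is at most $(1+\delta)/\sqrt m+d_1=(1+o(1))\sqrt V$. Let $\hat\mu_1$ be the center of $\Theta$.

\paragraph{Passing to expectation.} Choose $S'$ of size $h$ to minimize the diameter of $\{\bar X_T:T\subset S',|T|=m\}$, and let $\hat\mu_0$ be any point of that set. Put $M:=\max_{|T|=m}\|\bar\xi_T\|$. The minimal diameter is at most $2M$, and $|S'\cap S|\ge m$. Hence
\begin{equation}\label{eq:crude}
\|\hat\mu_0-\mu\|\le3M .
\end{equation}
By \eqref{eq:lm} and \eqref{eq:max}, $\E M^4=O(m^{-2})$, and $M\le2/\sqrt m$ with probability $1-o(1)$. Return $\hat\mu_1$ if it is defined and within $10/\sqrt m$ of $\hat\mu_0$, and return $\hat\mu_0$ otherwise. On the good events the output is $\hat\mu_1$, because $V\le2/m$. Elsewhere the error is at most $3M+10/\sqrt m$. By Cauchy--Schwarz this contributes $o(1/m)=o(V)$ to the risk.
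\end{proof}

\section{The Constrained Case}\label{app:con}

We use a version of the geometric problem in which the origin is known. Fix $\tau>0$ and put $t:=1/\tau$. Call an exact fit $(S,\theta)$ a \emph{$\tau$-anchored fit} if $\|\theta\|^2=\tau$ and $\langle x_i-\theta,\theta\rangle=0$ for $i\in S$.

Suppose that $\langle x_i,x_j\rangle=\tau+\delta_{ij}$ for $i,j\in U$. This Gram matrix has inverse $I-\one\one^\top/(t+|U|)$. Given $z\in\R^U$ with sum $Z$, the shortest vector $\theta$ with $\langle x_j,\theta\rangle=\tau-z_j$ for all $j\in U$ therefore has squared norm
\begin{equation}\label{eq:bessel}
\tau+\|z\|^2-\frac{(1+Z)^2}{t+|U|}.
\end{equation}
We also use the notation
\[
s:=\sqrt{\frac k{N+t}}\in(0,\sqrt\eps),\qquad Z_0:=\frac s{1-s},\qquad\text{so that}\quad t=\frac{N(\eps-s^2)}{s^2}.
\]
The conditions $\tau\ge\tau_0$, $s\ge\eps$ and $Z_0\le N\tau$ are equivalent. When they hold,
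\begin{equation}\label{eq:v}
v(\tau)=\frac{s^2(1-\eps)}{k(1-s)^2}.
\end{equation}

\subsection{Lower Bound}

\paragraph{Configuration for (i).} Take $x_1,\dots,x_N$ with $\langle x_i,x_j\rangle=\tau+\delta_{ij}$, and a unit vector $e$ orthogonal to them. Let $Z:=\min\{Z_0,N\tau\}$. For $L\subset[N]$ with $|L|=k$, put $z:=(Z/k)\one_L$. As $0\le Z\le Z_0$, the quantity \eqref{eq:bessel} is at most $\tau$. Adding a multiple of $\pm e$ to the shortest vector gives two $\tau$-anchored fits $([N]\setminus L,\theta_{L,\pm})$. By symmetry, the average of all of them is a multiple of $\sum_ix_i$, and its inner product with $\sum_ix_i$ is $N\tau-Z$. Their variance is therefore
\[
\tau-\frac{(N\tau-Z)^2}{N(1+N\tau)}=\tau\Big(1-\frac{(s-\eps)_+^2}{\eps(1-s)^2}\Big)=v(\tau).
\]

\paragraph{Configuration for (ii).} Take only $m$ points with $\langle x_i,x_j\rangle=\tau+\delta_{ij}$, and put
\[
\theta_\pm:=\frac{x_1+\dots+x_m}{m+t}\pm\frac e{\sqrt{m+t}}.
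\]
Add $k$ points $\theta_++e_i$ and $k$ points $\theta_-+e_i'$, where the $e_i,e_i'$ are new orthonormal directions. Then $\theta_+$ and $\theta_-$ are $\tau$-anchored fits, and their variance is $1/(m+t)=v_m(\tau)$.

\paragraph{Gaussian priors.} Let $w$ be $v$ in case (i) and $v_m$ in case (ii). In each configuration the sets $S_a$ do not depend on $\tau$. Given finitely many $\tau_r>0$, use the configuration with $\tau=\tau_r$ in coordinate $r$, and set
\[
\mu_r:=\sigma\langle g_r,\theta_a\rangle,\qquad X_{i,r}:=\sigma\langle g_r,x_i\rangle .
\]
Here the $g_r$ are independent standard Gaussian vectors, and the index $a$ is uniform and common to all coordinates. The other coordinates of $\mu$ are zero, and those of the data are pure noise.

Given $a$, the $\mu_r$ are independent $\mathcal N(0,\sigma^2\tau_r)$, and $(X_i-\mu)_{i\in S_a}$ is clean noise independent of $\mu$. An adversary can thus produce this law by drawing $a$ and then sampling the other $k$ observations conditionally. The data do not depend on $a$ once the $g_r$ are fixed. So, as in the proof of Lemma~\ref{lem:attack}, every estimator has Bayes risk at least $\sigma^2\sum_rw(\tau_r)$.

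For the ball, take all $\tau_r$ equal to a fixed $\tau'<\tau$. For the ellipsoid, put $n_\sigma:=\sigma^{-2/(2\alpha+1)}$ and take $\tau_r=\tau(r/n_\sigma)$, where $\tau(\cdot)$ is a compactly supported step function with $\int u^{2\alpha}\tau(u)\,du<Q$. Such functions approach the supremum in $\mathcal R[w]$, by truncation and the continuity of $w$. By \cite[Lemma 1]{lm}, the prior probability of $\mu\notin K$ is exponentially small in $n$, respectively $n_\sigma$. We may assume that $\hat\mu$ takes values in the bounded convex set $K$. By Cauchy--Schwarz, the event $\mu\notin K$ then contributes $o(\mathcal R[w])$ to the Bayes risk. Hence $\M\ge(1-o(1))\mathcal R[w]$.

\subsection{Radius of the Set of Anchored Fits}

Given a graph $\Gamma$ and $y>0$, take $J,D,\beta$ as in Appendix~\ref{app:geom} and define\[
\omega_j:=\frac{2y}{1+y}\,\beta_j,\qquad\Omega:=\sum_{j\in J}\omega_j,\qquad\hat x_y:=\frac{\sum_{j\in J}\omega_jx_j}{t+\Omega}.
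\]

\begin{lemma}\label{lem:anchor}
Let $(S,\theta)$ be a $\tau$-anchored fit with $S$ independent. Assume that $\langle x_i,x_j\rangle=\tau+\delta_{ij}$ for all equal or non-adjacent $i,j\in S\cup J$.
\begin{itemize}
\item[(a)] Let $W:=\frac1{m+t}+\frac1{N+t}$ and $y:=\frac1{W(D+t)}$. Then $\|\hat x_y-\theta\|^2\le W$.
\item[(b)] Let $k\le N/4$, $\tau>\tau_0$, $y_0:=\frac{s-\eps}{s+\eps}$ and $y:=y_0N/D$. Then $\|\hat x_y-\theta\|^2\le v(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_j:=\tau-\langle x_j,\theta\rangle$, which vanishes on $S$, and $Z(\lambda):=\sum_{j\in J_\lambda}z_j$. Apply \eqref{eq:bessel} to the independent set $J_\lambda\cup(S\setminus\Gamma(J_\lambda))$. It has $h-\eta_\lambda+l_\lambda$ elements, and $z$ is nonzero on at most $l_\lambda$ of them. By Cauchy--Schwarz,
\[
(t+h-\eta_\lambda+l_\lambda)Z(\lambda)^2\le l_\lambda(1+Z(\lambda))^2,
\]
and hence
\begin{equation}\label{eq:Z}
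1+2Z(\lambda)\le F(l_\lambda,h+t-\eta_\lambda).
\end{equation}
Let $P$ be any upper bound on $\sum_j\beta_jz_j=\int_0^1Z(\lambda)\,d\lambda$. Expand the square, and use Lemma~\ref{lem:graph}(iii) and $2a\zeta-b\zeta^2\le a^2/b$ with $\zeta=1/(t+\Omega)$:
\begin{equation}\label{eq:master}
\|\hat x_y-\theta\|^2=\frac{2(1+\sum_j\omega_jz_j)}{t+\Omega}-\frac{t+\sum_j(2\omega_j-\omega_j^2)}{(t+\Omega)^2}
\le\frac{(1+y+2yP)^2}{t(1+y)^2+4yD}.
\end{equation}

(a) Apply Lemma~\ref{lem:linear} to \eqref{eq:Z} with $p=h+t$ and $\kappa=k$. Since $p+\kappa-2\eta_\lambda\ge D+t$, we get $1+2Z(\lambda)\le W\big(m+t+2(l_\lambda+y\eta_\lambda)\big)$. By Lemma~\ref{lem:graph}(ii) we may take $1+2P=1/y$. As $(1+y)^2\ge4y$, the right side of \eqref{eq:master} is at most $1/(y(t+D))=W$.

(b) Now $\eps<s<1/2$. Put $d:=D/N\in[1/2,1]$ and $\Psi(l,\eta):=\frac12\big(F(l,h+t-\eta)-1\big)$. Consider $0\le l\le k$ and $0\le\eta\le(N-D)/2$. The function $\Psi(\cdot,0)$ is concave, with value $Z_0$ and slope $Z_0(1+s)/(2k)$ at $l=k$. The difference $\Psi(l,\eta)-\Psi(l,0)$ increases with $l$. With $\nu:=\sqrt{1-\eta/(N+t)}$, its value at $l=k$ is
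\[
\frac s{\nu-s}-\frac s{1-s}=\frac{Z_0s^2\eta}{k(1+\nu)(\nu-s)}.
\]
Since $s\le1/2$ and $\nu^2\ge(1+d)/2$, we have
\[
\frac{(1+\nu)(\nu-s)}{1-s}\ge(1+\nu)(2\nu-1)\ge3\nu^2-1\ge2d .
\]
Altogether,
\begin{equation}\label{eq:psi}
\Psi(l,\eta)\le\frac{Z_0}{2k}\Big(2k-(1+s)(k-l)+\frac{s^2\eta}{(1-s)d}\Big).
\end{equation}

Put $\chi:=1-s-2\eps\ge0$. We claim that
\begin{equation}\label{eq:elem}
\frac{s^2}{1-s}\le(1+s)y_0+\frac\chi2 .
\end{equation}
If $s\le1/4$, the left side is at most $1/12$ and $\chi/2\ge1/8$. If $s\ge1/4$, then $\eps\le1/4$ shows that the right side is at least $(1+s)\frac{4s-1}{4s+1}+\frac{1-2s}4$. This function is concave in $s$, the left side is convex, and the inequality between them holds at $s=1/4$ and $s=1/2$. This proves \eqref{eq:elem}.

Since $d\ge1/2$, \eqref{eq:elem} gives $s^2/((1-s)d)\le(1+s)y+\chi$. Insert this in \eqref{eq:psi} and integrate using \eqref{eq:Z} and Lemma~\ref{lem:graph}(i),(ii). As $k-(D-m)/2=(N-D)/2$, we may take
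\[
P=\frac{Z_0}{2k}\Big(2k-(1+s-\chi)\frac{N-D}2\Big)=Z_0\Big(1-\frac{1-d}{1-y_0}\Big).
\]
Then $2yP=A(1-y)$, where $A:=\frac{s(s-\eps)}{\eps(1-s)}$. So the numerator in \eqref{eq:master} is $\big((1-A)(1+y)+2A\big)^2$, and $yD=y_0N$. By Cauchy--Schwarz and \eqref{eq:v},
\[
\|\hat x_y-\theta\|^2\le\frac{(1-A)^2}t+\frac{A^2}{y_0N}=\frac{s^2(\eps-s^2)+s^2(s^2-\eps^2)}{N\eps^2(1-s)^2}=v(\tau).\qedhere
\]
\end{proof}

We obtain two rules, each a function of $\tau$, $\Gamma$ and the points. For part (i) of Theorem~\ref{thm:pinsker}, use (b) if $\tau>\tau_0$, and return $0$ otherwise. The squared error is at most $w(\tau):=v(\tau)$. For part (ii), use (a) if $t<\sqrt{mN}$, and return $0$ otherwise. The squared error is at most $w(\tau):=(1+\sqrt{m/N})\,v_m(\tau)$. Indeed, $W/v_m(\tau)=1+\frac{m+t}{N+t}$ and $\tau/v_m(\tau)=1+m/t$. Both rules return $0$ when $\tau=0$.

\subsection{Upper Bound}

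\paragraph{One block.} Consider dimension $n\to\infty$, and put $x_i:=X_i/(\sigma\sqrt n)$ and $\theta:=\mu/(\sigma\sqrt n)$. For any fixed $\bar\tau$ we construct $\hat x$ with
\begin{equation}\label{eq:block}
\E\|\hat x-\theta\|^2\le w(\|\theta\|^2)+o(1),
\end{equation}
uniformly over $\|\theta\|^2\le\bar\tau$ and over adversaries.

Let $\hat\tau$ be the positive part of the median of the numbers $\|x_i\|^2-1$. Join distinct $i,j$ unless all three of $\|x_i\|^2-1$, $\|x_j\|^2-1$ and $\langle x_i,x_j\rangle$ are within $n^{-1/4}$ of $\hat\tau$. Apply the rule with $\hat\tau$ in place of $\tau$, and project onto the ball of radius $\sqrt{\bar\tau}$.

With probability tending to one, uniformly in $\theta$, the clean values of $\langle x_i-\theta,x_j-\theta\rangle-\delta_{ij}$ and $\langle x_i-\theta,\theta\rangle$ are all at most $n^{-1/3}$ in absolute value. On this event $\hat\tau=\|\theta\|^2+O(n^{-1/3})$, because most points are clean. So for large $n$, any set $S$ of $h$ uncorrupted indices is independent. A vertex adjacent to all others cannot lie in $J$, since $D>0$. Hence the points indexed by $S\cup J$ are bounded.

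Suppose that along some sequence of such outcomes the loss exceeded $w(\|\theta\|^2)$ by a fixed amount. Since $N$ is fixed, we may pass to a subsequence on which $\Gamma,S,J,\rho$ and the branch of the rule are constant, and on which the Gram matrix of $\theta$ and $(x_i)_{i\in S\cup J}$ converges. If the rule returns $0$, the limiting loss is $\tau:=\lim\|\theta\|^2\le w(\tau)$. Otherwise the limit satisfies the assumptions of Lemma~\ref{lem:anchor}. The weights are continuous in $\hat\tau$, and in case (b) they vanish as $\hat\tau\downarrow\tau_0$. So the limiting loss is again at most $w(\tau)$, a contradiction. As the loss is bounded, \eqref{eq:block} follows.

Since $w$ is nondecreasing, this proves the upper bound of Theorem~\ref{thm:pinsker} for the ball.

\paragraph{The ellipsoid.} Fix $\gamma>0$ and an integer $M$. Cut the first coordinates into consecutive blocks $b=0,1,\dots,M$ of length $n:=\lceil\gamma n_\sigma\rceil$. On block $0$ use the estimator in \eqref{eq:crude}, whose risk is $O(\sigma^2n)$ since $N$ is fixed. On blocks $1,\dots,M$ use \eqref{eq:block}. Estimate all later coordinates by zero, at a cost of at most $Q(Mn)^{-2\alpha}$.

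Let $\sigma^2n\tau_b$ be the squared norm of $\mu$ on block $b$. Since $\sigma^2n_\sigma^{2\alpha+1}=1$, the constraint $\mu\in K$ gives
\[
\sum_{b=1}^M\gamma\,(b\gamma)^{2\alpha}\tau_b\le Q .
\]
Thus the $\tau_b$ are bounded, and the step function equal to $\tau_b$ on $[(b-1)\gamma,b\gamma)$ is feasible in the definition of $\mathcal R[w]$. The total risk is therefore at most
\[
\mathcal R[w]+\sigma^2n_\sigma\big(O(\gamma)+Q(M\gamma)^{-2\alpha}+o(1)\big).
\]
Because $\mathcal R[w]$ is a positive constant times $\sigma^2n_\sigma$, letting $\sigma\to0$, then $M\to\infty$, and then $\gamma\to0$ completes the proof of Theorem~\ref{thm:pinsker}. \qed

\end{document}
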